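# Can Anything but Softmax Be Sampled? A Converse Theorem for Negative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-class learning modifies the Softmax loss in two ways. It changes the prediction map, as in Sparsemax and α-Entmax, or it evaluates only $k$ of the $C$ negative logits. We prove that the two modifications cannot be combined at Softmax's cost. Softmax probabilities can be learned from $O(C/k)$ examples for every $k\ge1$. Every other symmetric Fenchel–Young map needs $\Omega((C/k)^2)$ examples and cannot be learned from one negative. For every other map defined by a separable regularizer or by i.i.d. noise, no fixed number of negatives and no fixed power of $C/k$ suffices at all accuracies. For Sparsemax and α-Entmax we determine the cost at constant accuracy: learning first becomes possible at $k=\Theta(\sqrt C)$, and then takes $\exp(\Theta(C/k))$ examples. The lower bounds hold for all algorithms that query logits, including adaptive ones. They form a converse to McFadden's theorem on the sampling of alternatives.

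## 1 Introduction

The **Fenchel–Young (F-Y) framework** places Softmax in a large family of prediction maps, each with a convex, consistent loss (Blondel et al., 2019). These losses read all $C$ logits. **Negative sampling** reads only the label's logit and $k$ others. For a correctly specified Softmax model it remains consistent even when $k=1$ (McFadden, 1978; Ma and Collins, 2018).

Pu, Lian and Chen (2026) compare these two lines of work by consistency and computational cost. Their exact losses use several prediction maps, but all their sampled losses approximate Softmax. This raises the question of whether the other maps have equally good sampled losses that have not yet been found.

The usual consistency proof cancels the Softmax normalizer, and this step fails for other maps. That failure does not exclude a bias correction, an adaptive sampler, or a different estimator altogether. We exclude all of them. Our contributions are:

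- **Uniqueness in the F-Y family.** Softmax is the only F-Y map that can be learned from one negative, and the only one whose sample complexity is linear in $C/k$ (Theorem 3.4).
- **Uniqueness for any fixed number of negatives.** Among separable and perturbed maps, Softmax is the only one for which some fixed $k$ works (Theorem 3.5). No smoothness or tail condition is imposed.
- **The cost of sparsity.** For Sparsemax and α-Entmax we prove lower and upper bounds that match up to constants in the threshold and in the exponent (Theorem 3.6).

**Table 1.** Cost of learning probabilities. The accuracy is a sufficiently small constant, independent of $C$ and $k$. In the third row it depends on $d$, which is arbitrary.

| Prediction map | Negatives needed | Examples needed |
|---|---|---|
| Softmax | $1$ | $O(C/k)$ |
| Any other F-Y map | more than $1$ | $\Omega((C/k)^2)$ |
| Any other separable or perturbed map | more than $d$ | $\Omega((C/k)^{d+1})$ |
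| Sparsemax, α-Entmax ($\alpha>1$) | $\Theta(\sqrt C)$ | $\exp(\Theta(C/k))$ |

## 2 Foundations

### 2.1 Prediction Maps

A **prediction map** is a family of continuous functions $\pi:\mathbb R^C\to\Delta^C$, $C\ge1$, that commute with permutations and ignore a common shift of the logits. It must also respect **masking**: if some but not all logits equal $-R$ and $R\to\infty$, their probabilities vanish, and the other probabilities converge to $\pi$ of the remaining logits. We write $-\infty$ for a masked logit.

By **Softmax** we mean $\pi_j(s)\propto e^{s_j/T}$ for some fixed $T>0$. It belongs to each of the following families of prediction maps.

- **F-Y maps.** Here $\pi(s)=\nabla\Omega^*(s)=\arg\max_{p\in\Delta^C}\{\langle s,p\rangle-\Omega(p)\}$. The regularizer $\Omega$ is symmetric and unchanged by appending zeros, and it is finite, continuous and strictly convex on each simplex. Masking restricts the maximization to a face, so $\Omega^*$ also converges under masking.
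- **Separable maps.** Here $\pi_j(s)=\varphi(s_j-\tau)$, with $\tau$ chosen to make the sum one, and $\pi=1$ when $C=1$. The function $\varphi$ is a continuous distribution function, strictly increasing on $I=\{0<\varphi<1\}$, with inverse $\psi:(0,1)\to I$. These maps come from regularizers $\sum_jg(p_j)$ with $g'=\psi$.
- **Perturbed maps.** Here $\pi_j(s)=\Pr(j=\arg\max_i(s_i+\xi_i))$, where the $\xi_i$ are i.i.d. with a continuous distribution function $F$. Probit is an example.

We call a separable map **sparse** if $I$ is bounded, and then shift $I$ to $(0,\Lambda)$. This covers Sparsemax (Martins and Astudillo, 2016) and α-Entmax for $\alpha>1$ (Peters et al., 2019).

### 2.2 Learning from Sampled Logits

There are $J\ge2$ candidate models, one of which is correct. An input is represented by the **table** $x=(s^0,\dots,s^{J-1})$ of their real logit vectors. The entry $x_j\in\mathbb R^J$ lists the logits of class $j$. Nature chooses an index $\omega$ and a distribution $\mathcal D$, and draws independent examples $x\sim\mathcal D$, $y\sim\pi(s^\omega)$.

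On each example the learner sees $y$ and $x_y$, and may query $k$ further entries, where $1\le k<C$. Queries may be randomized, adaptive and interleaved across examples. Memory and computation are unlimited. The learner outputs any function $h$ from full tables to $\Delta^C$, with error

$$\operatorname{err}(h)=\mathbb E_{x\sim\mathcal D}\|h(x)-\pi(s^\omega)\|_2^2 .$$

Let $N_\pi(C,k,\varepsilon)$ be the least $n\ge1$ such that some learner with $n$ examples has error at most $\varepsilon$ with probability at least $2/3$, for all $\omega$ and $\mathcal D$. It is $\infty$ if no such $n$ exists. All our lower bounds use $J=2$.

### 2.3 Sampled Softmax

Our baseline is a finite-sample form of the known consistency of Sampled Softmax.

**Proposition 2.1.** *For Softmax, $N_\pi(C,k,\varepsilon)\le\lceil 4C\log(3J)/(k\varepsilon)\rceil$.*

*Proof.* See Appendix A.1.

## 3 Main Results

### 3.1 Confusable Pairs and Rationality

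**Definition 3.1.** Let $\mathcal D_0,\mathcal D_1$ be finitely supported distributions on two-model tables with $m$ classes. A class may be masked in both models. In *world* $\omega$, draw $x\sim\mathcal D_\omega$ and $Y\sim\pi(s^\omega)$. The pair is **$d$-confusable** if:

1. $\Pr(Y=y,\ x_S=v)$ is the same in both worlds for all $v$ and all $y\in S$ with $|S|\le d+1$;
2. some table with $\pi(s^0)\ne\pi(s^1)$ has positive probability in both worlds.

**Lemma 3.2.** *Suppose $\pi$ has a $d$-confusable pair on $m$ classes. Then there is $\varepsilon>0$ such that $N_\pi(C,k,\varepsilon)=\infty$ whenever $k\le d$ and $C\ge m$, and, for all $C$ and $k$,*

$$N_\pi(C,k,\varepsilon)\ge\tfrac13\Big(\frac{C}{mk}\Big)^{d+1}.$$

Consider $a$ *high* classes with logit $0$ and $b$ *low* classes with logit $-\delta$. Let $\ell_\delta(a,b)$ be the total probability of the low classes. The absence of confusable pairs forces this to be a rational function of the class counts.

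**Lemma 3.3.** *Suppose $\pi$ has no $d$-confusable pair, where $d\ge1$. For every $\delta>0$ and every nonempty $G\subseteq\mathbb Z_{\ge0}^2\setminus\{0\}$, there are polynomials $P,Q$ of degree at most $d$ such that $Q\ell_\delta=P$ on $G$ and $Q$ is not identically zero on $G$.*

*Proofs.* See Appendices A.2 and A.3.

### 3.2 Uniqueness among Fenchel–Young Maps

**Theorem 3.4.** *Every F-Y map other than Softmax has a $1$-confusable pair. Hence there are $\varepsilon,c>0$ such that $N_\pi(C,1,\varepsilon)=\infty$ for all large $C$, and $N_\pi(C,k,\varepsilon)\ge c(C/k)^2$ for all $C,k$.*

*Proof.* See Appendix A.4.

At fixed $J$ and accuracy, Softmax needs a total budget of $n(k+1)=O(C)$ entries for every $k$. Any map attains this budget without sampling, by minimizing the empirical Brier score. With sampling, every other F-Y map needs a budget of $\Omega(C^2/k)$. Any choice $k=o(C)$ therefore makes its worst-case budget asymptotically larger than that of reading every logit.

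### 3.3 Uniqueness among Separable and Perturbed Maps

**Theorem 3.5.** *Every separable or perturbed map other than Softmax has a $d$-confusable pair for every $d$. Consequently, for a map in either family the following are equivalent:*

1. *$\pi$ is Softmax.*
2. *There is $k$ such that $N_\pi(C,k,\varepsilon)<\infty$ for all $C>k$ and all $\varepsilon>0$.*
3. *There is $d$ such that, for each $\varepsilon>0$, $N_\pi(C,k,\varepsilon)=O((C/k)^d)$ uniformly in $C$ and $k$.*

*Proof.* The first claim is proved in Appendix A.5. The equivalence then follows from Proposition 2.1 and Lemma 3.2.

The first claim needs a structural assumption. The F-Y map with $\Omega^*(s)=\log\sum_{i\le j}e^{(s_i+s_j)/2}$ is not Softmax, yet has no $4$-confusable pair (Appendix A.8).

### 3.4 Sample Complexity of Sparse Maps

In Theorem 3.5 the unattainable accuracy may shrink as $k$ grows. For sparse maps it is a constant.

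**Theorem 3.6.** *Let $\pi$ be sparse.*

*(a) There is $\varepsilon_0>0$, which can be taken to be $1/400$ for Sparsemax, such that for $\varepsilon\le\varepsilon_0$,*

$$N_\pi(C,k,\varepsilon)=\infty\ \text{ if } 200k^2\le C-2,\qquad N_\pi(C,k,\varepsilon)\ge\tfrac1{12}\,2^{(C-2)/(200k)}\ \text{ for all }k.$$

*(b) For every $\varepsilon>0$ there is $K=K(\pi,\varepsilon)$ such that $N_\pi(C,k,\varepsilon)\le e^{KC/k}\log J$ whenever $k\ge K\sqrt C$. Uniform, nonadaptive negatives suffice.*

*Proof.* See Appendices A.6 and A.7.

Thus polynomially many examples suffice exactly when $k=\Omega(C/\log C)$. The hard instance has bounded logits, and its two models differ only by a temperature.

### 3.5 Consistency of Sampled Losses

A **$k$-negative loss** is a randomized procedure that receives $y$, reads $s_y$ and at most $k$ other logits, and returns a number with finite mean $\mathcal L(y,s)$. Masks are allowed. The loss is **consistent for $\pi$** if, for every $s$, the minimizers of $s'\mapsto\sum_y\pi_y(s)\mathcal L(y,s')$ among vectors with the same masks are exactly those with $\pi(s')=\pi(s)$. Convexity is not required.

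**Corollary 3.7.** *No consistent $k$-negative loss exists in any of these cases:*

1. *$\pi$ is an F-Y map other than Softmax, $k=1$, and $C$ is large.*
2. *$\pi$ is a separable or perturbed map other than Softmax, $k$ is fixed, and $C$ is large.*
3. *$\pi$ is sparse and $k\le C-3$, even if masks are forbidden.*

*Proof.* See Appendix A.8.

## 4 Related Works

**Sampling of alternatives.** McFadden (1978) proved consistency for logit models with sampled alternatives. Ma and Collins (2018) proved it for ranking-based NCE and gave a counterexample for the binary NCE objective. Guevara and Ben-Akiva (2013) treat extreme-value models by approximating the missing terms from a growing sample. Dawid et al. (2012) characterize local proper scoring rules, which exploit multiplicative normalization. We know of no earlier result that rules out every sampled estimator for a given non-Softmax map.

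**Fenchel–Young training.** Lin et al. (2026) apply F-Y losses to perturbed utility models. Sander et al. (2025) train Sparsemax by sampling while a second network learns the threshold $\tau$ from the input. Their exactness results optimize over all continuous threshold functions, or keep one variable per training example. Theorem 3.6 shows that such a method needs information beyond a few logit queries per example.

**Proof ideas from earlier work.** Luce (1959) and Yellott (1977) characterize Softmax by choice axioms, and Yellott also uses replicated alternatives. Appendix A.4 uses Shannon's (1948) argument for the logarithm. Appendix A.5 uses rescalings from extreme-value theory.

The scale $\sqrt C$ is the approximate degree of OR (Nisan and Szegedy, 1994). The exponent $C/k$ is its degree–weight trade-off (Servedio et al., 2012; Bogdanov and Williamson, 2017; Bogdanov et al., 2019). We reprove the forms we need, using the Chebyshev approximation of monomials (Sachdeva and Vishnoi, 2014). The new part of Theorem 3.6 is the reduction, in both directions, between these facts and learning a sparse map.

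## 5 Conclusion

Efficient learning from sampled logits characterizes Softmax within the F-Y family, and sparse maps pay an exponential price for sampling. Two limits on these conclusions matter in practice.

- **They concern probabilities.** The two models in each hard instance rank the classes identically. Orderings can be estimated from sampled pairs under much weaker assumptions (Fox, 2007).
- **They concern worst-case access through logit queries.** A search index over class embeddings, or a threshold that is predictable from input features, supplies extra information. Hierarchical Softmax and the label-dependent Rankmax are not prediction maps in our sense.

The constants in Theorems 3.4 and 3.5 are not explicit. We also do not know whether any F-Y map attains the exponent $2$ in Theorem 3.4.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Proposition 2.1

Let $S$ consist of $y$ and $k$ other classes drawn uniformly without replacement. Output the model with the least Sampled Softmax loss.

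Fix a table. Let $p$ be the true distribution, $q$ a competitor, and $p^S,q^S$ their conditionals on $S$. The set $S$ has probability $p(S)/\binom{C-1}{k}$, and given $S$ the label has law $p^S$. Put $A(p,q)=\sum_j\sqrt{p_jq_j}$. Lagrange's identity gives

$$1-A(p^S,q^S)^2=\frac{1}{p(S)q(S)}\sum_{\{i,j\}\subseteq S}\big(\sqrt{p_iq_j}-\sqrt{p_jq_i}\big)^2 .$$

Each pair lies in $\binom{C-2}{k-1}$ sets, and $q(S)\le1$. Hence

$$\mathbb E_S[1-A(p^S,q^S)^2]\ge\frac kC\big(1-A(p,q)^2\big)\ge\frac kC\operatorname{TV}(p,q)^2\ge\frac{k}{2C}\|p-q\|_2^2 .$$

A competitor with error above $\varepsilon$ therefore has $\mathbb E\sqrt{q^S_y/p^S_y}\le1-k\varepsilon/(4C)$. By Markov's inequality, it ties or beats the true model with probability at most $e^{-nk\varepsilon/(4C)}$. A union bound finishes the proof. ∎

### A.2 Proof of Lemma 3.2

We use the standard two-point argument. If $\operatorname{err}_0(h)+\operatorname{err}_1(h)>2\varepsilon$ for every $h$, then the transcripts of a successful learner in the two worlds have total variation distance at least $1/3$.

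The bound is trivial for $C<m$, so assume $C\ge m$. In each example, place the $m$ classes at uniformly random positions among $C$, and mask the other positions. For the table $x^*=(s^0,s^1)$ in condition 2,

$$\operatorname{err}_0(h)+\operatorname{err}_1(h)\ge\tfrac12\min_\omega\mathcal D_\omega(x^*)\,\|\pi(s^0)-\pi(s^1)\|_2^2=:3\varepsilon .$$

Help the learner by revealing which original class, if any, occupies each position it sees. Whatever its strategy, successive new queries reveal a uniformly random arrangement of the $m-1$ non-label classes and $C-m$ blanks. Given the label, this arrangement is independent of the original table.

Use the same label, label position and arrangement in both worlds. If at most $d$ of the first $k$ items are original classes, condition 1 lets us couple the answers as well. The opposite event has probability at most $\binom{k}{d+1}(m/C)^{d+1}$. The transcripts are therefore within distance $n(mk/C)^{d+1}$, and have the same law if $k\le d$.

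Finally, replace $-\infty$ by $-R$. For fixed $n$ and $C$, the label probabilities and the error bound change by $o(1)$ as $R\to\infty$. So the conclusions hold for real logits. ∎

### A.3 Proof of Lemma 3.3

Suppose the conclusion fails for $\delta$ and $G$. Let $V$ be the space of restrictions to $G$ of polynomials of degree at most $d$. Then $(P,Q)\mapsto Q\ell_\delta-P$ is injective on $V^2$. Since $V$ is finite-dimensional, there is a finite $G'\subseteq G$ such that

$$A_t:V^2\to\mathbb R^{G'},\qquad A_t(P,Q)=(Q\ell_t-P)|_{G'},$$

is injective at $t=\delta$.

The map $A_0$ is not injective, because $\ell_0=b/(a+b)$. Decrease $\delta$ as far as possible without changing $\ell_\delta|_{G'}$ along the way. It remains positive, and there are now $t<\delta$ arbitrarily close to $\delta$ with $\ell_t|_{G'}\ne\ell_\delta|_{G'}$.

Fix a basis of $V^2$. Let $\mu_0$ be uniform on $G'$, and for such a $t$ set

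$$\mu_1=\mu_0+A_t(A_t^\top A_t)^{-1}(A_\delta-A_t)^\top\mu_0 .$$

For $t$ close enough to $\delta$, this is defined and strictly positive. It satisfies $A_t^\top\mu_1=A_\delta^\top\mu_0$, that is,

$$\sum\mu_1P=\sum\mu_0P,\qquad \sum\mu_1\ell_tP=\sum\mu_0\ell_\delta P\qquad(\deg P\le d).\tag{1}$$

In particular, $\mu_1$ is a probability distribution.

Take $m\ge\max_{G'}(a+b)$. In world $\omega$, draw $(a,b)\sim\mu_\omega$. Arrange $a$ entries $(0,0)$, $b$ entries $(-\delta,-t)$ and $m-a-b$ masked entries in uniformly random order.

Prescribe a pattern of $i_1$ high, $i_2$ low and $i_3$ masked entries at $i\le d$ positions other than $y$. Given $(a,b)$, the probability that the label is $y$, is low, and this pattern occurs is

$$\frac{\ell(a,b)}m\cdot\frac{(a)_{i_1}(b-1)_{i_2}(m-a-b)_{i_3}}{(m-1)_i}.$$

Here $(\cdot)_i$ is a falling factorial, and $\ell$ is $\ell_\delta$ in world 0 and $\ell_t$ in world 1. For a high label, the probability is likewise $1-\ell$ times a polynomial of degree at most $d$. So (1) gives condition 1. Condition 2 holds because both $\mu_\omega$ have full support on $G'$. This is a $d$-confusable pair, a contradiction. ∎

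### A.4 Proof of Theorem 3.4

Assume that the F-Y map $\pi$ has no $1$-confusable pair.

**1. Two-level vectors.** Apply Lemma 3.3 with $G=\mathbb Z_{\ge0}^2\setminus\{0\}$. The values $\ell_\delta(a,0)=0$ and $\ell_\delta(0,b)=1$ force $P=\beta b$ and $Q=\alpha a+\beta b$.

By convexity, $\ell_\delta(1,1)=-\frac{d}{d\delta}\Omega^*(0,-\delta)$ is nonincreasing in $\delta$. It starts at $1/2$, so $\alpha\ne0$. For $a\ge1$ we obtain

$$\ell_\delta(a,b)=\frac{r(\delta)b}{a+r(\delta)b},\qquad r(\delta)=\frac{\ell_\delta(1,1)}{1-\ell_\delta(1,1)}.$$

The function $r$ is continuous and nonincreasing, with $r(0)=1$.

**2. The two-class map is logistic.** Let $H_a$ be the value of $\Omega^*$ at $0\in\mathbb R^a$. Integrating its derivative as the low logits decrease to $-\infty$ gives

$$H_{a+b}-H_a=f(b/a),\qquad f(\theta)=\int_0^\infty\frac{\theta r(\delta)}{1+\theta r(\delta)}\,d\delta .$$

Thus $f$ is finite and increasing. Put $g(t)=f(t-1)$. For rational $t,t'>1$, choose $a$ such that $at$ and $att'$ are integers. Telescoping gives $g(tt')=g(t)+g(t')$. Comparing integer powers and using monotonicity yields $f(\theta)=T\log(1+\theta)$ for some $T>0$.

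We have $0\le r\le1$ and $\int r\le2f(1)<\infty$. Expanding in powers of $\theta$ gives $\int r^j=T/j$ for all $j\ge1$. So the image of the measure $r(\delta)\,d\delta$ under $r$ has the moments of $T$ times Lebesgue measure on $[0,1]$, and hence equals it. The set $\{r>u\}$ therefore has length $T\log(1/u)$ for $0<u<1$. This means $r(\delta)=e^{-\delta/T}$.

**3. Arbitrary vectors.** Suppose that for some $s\in\mathbb R^m$, $m\ge3$, the vector $p=\pi(s)$ is not proportional to $z=(e^{s_j/T})_j$. Put $z'=z+p$. Let $x^A$ be the table whose entry $j$ is $(s_j,T\log z'_j)$ for $j\in A$ and is masked otherwise. Assign these unnormalized weights:

| Table | World 0 | World 1 |
|---|---|---|
| $x^{[m]}$ | $1$ | $0$ |
| $x^{\{i,j\}}$ | $z_i+z_j$ | $z_i'+z_j'$ |
| $x^{\{i\}}$ | $(m-2)p_i$ | $0$ |

By Step 2, for $j\ne i$ the event "the label is $i$ and $j$ is unmasked" has weight $z_i+p_i$ in both worlds. The event "the label is $i$" has weight $(m-1)(z_i+p_i)$ in both. The total weights therefore agree, and condition 1 holds with $d=1$.

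Since $z'$ is not proportional to $z$, the two models disagree on some $x^{\{i,j\}}$. This gives condition 2, a contradiction. Hence $\pi$ is Softmax. The bounds on $N_\pi$ follow from Lemma 3.2. ∎

### A.5 Proof of Theorem 3.5

Assume that $\pi$ has no $d$-confusable pair, with $d\ge1$. We let the low classes become numerous and individually improbable. Suppose $\delta_i>0$, $\beta_i\to\infty$, and

$$\ell_{\delta_i}(a,\lceil\beta_i\theta\rceil)\to L(a,\theta)\qquad\text{for all integers }a\ge1\text{ and all }\theta>0 .$$

Then the limit has two properties, in which $P,Q$ are polynomials of degree at most $d$ and $Q\ne0$.

- **(R)** For each $a$, there are $P,Q$ with $Q(\theta)L(a,\theta)=P(\theta)$ for all $\theta>0$.
- **(C)** For each $\theta$, there are $P,Q$ with $Q(a)L(a,\theta)=P(a)$ for all $a\ge1$.

For (R), apply Lemma 3.3 to $\{a\}\times\mathbb N$ and rescale the variable by $\beta_i$. Normalize the joint coefficient vector and take a convergent subsequence. The limit pair is nonzero, and $Q=0$ would force $P=0$. For (C), use $\mathbb N\times\{\lceil\beta_i\theta\rceil\}$ in the same way, without rescaling.

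#### Separable maps

Fix $t_0\in I$ with $u_0=\varphi(t_0)\le1/(d+2)$. Take any $\delta_i>0$ with $0<\varphi(t_0-\delta_i)\to0$, and set $\beta_i=1/\varphi(t_0-\delta_i)$. By Helly's selection theorem, along a subsequence,

$$\beta_i\,\varphi(\psi(u)-\delta_i)\to z(u)\in[0,\infty]\qquad(0<u<1).$$

The function $z$ is nondecreasing, and $z(u_0)=1$.

The probability of one high class exceeds $u$ if $au+b\varphi(\psi(u)-\delta)<1$. It is below $u$ if this expression exceeds $1$. Because $au$ is strictly increasing, that probability converges to

$$U(a,\theta)=\sup\{u\in(0,1):au+\theta z(u)<1\},\qquad\sup\emptyset=0 .$$

Thus $L=1-aU$. By (R), the bounded monotone function $U(a,\cdot)$ agrees with a rational function outside a finite set. By monotonicity it agrees everywhere on $(0,\infty)$. Put $V=(1-aU)/\theta$. When $0<U<1$, the definition of $U$ gives

$$z(U-)\le V\le z(U+).\tag{2}$$

**1. The function $z$ is positive.** If $z(u_1)=0$, then $L(a,1)=0$ for all $a\ge1/u_1$, so $P=0$ in (C) at $\theta=1$. But $U(a,1)\le u_0$, so $L(a,1)>0$ for $a=1,\dots,d+1$. Then $Q$ has $d+1$ roots, a contradiction.

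**2. The function $z$ is linear near zero.** Fix an integer $a\ge1/u_0$. On $(0,1/a)$ we have $0<z\le1$. Hence $U(a,\theta)$ tends to $1/a$ as $\theta\to0$, and to $0$ as $\theta\to\infty$. Being rational and monotone, it is a decreasing bijection from $(0,\infty)$ onto $(0,1/a)$.

So $V$ is a continuous function of $U$. By (2) it equals $z$ at all continuity points of $z$, and by monotonicity it equals $z$ everywhere on $(0,1/a)$. The inverse of $U(a,\cdot)$ is therefore $u\mapsto(1-au)/z(u)$. The same holds for $a+1$ and $a+2$.

Let $\rho(\theta)=U(a,\theta)/V(a,\theta)$, a rational function. For $c\in\{1,2\}$ and large $\theta$, the solution of $U(a+c,\theta')=U(a,\theta)$ is

$$\theta'=\frac{1-(a+c)U}{V}=\theta-c\rho(\theta).$$

Exchanging the roles of $a$ and $a+c$ shows that this rational function has a rational inverse. Degrees multiply under composition, so it has degree one.

If $\rho$ had a finite complex pole, both $\theta-\rho$ and $\theta-2\rho$ would be finite at infinity. Then so would $2(\theta-\rho)-(\theta-2\rho)=\theta$, which is false. Thus $\rho=\alpha\theta+\gamma$, or equivalently $U=\alpha(1-aU)+\gamma V$. As $\theta\to\infty$, both $U$ and $V$ vanish, so $\alpha=0$. Hence $z(u)=u/\gamma$ on $(0,1/a)$.

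**3. The function $z$ is linear everywhere.** Step 2 gives $U(1,\theta)=\gamma/(\gamma+\theta)$ for large $\theta$. By rationality this holds for all $\theta>0$. Now (2) gives $z(u)=u/\gamma$ on $(0,1)$, and $\gamma=u_0$.

**4. The function $\varphi$ is exponential.** If $\inf I$ were finite, then $t_0-\delta_i\to\inf I$, and $z$ would vanish below $u_0$. So $\inf I=-\infty$, and every sequence $\delta_i\to\infty$ was admissible above. All subsequential limits coincide, so

$$\lim_{\delta\to\infty}\frac{\varphi(t-\delta)}{\varphi(t'-\delta)}=\frac{\varphi(t)}{\varphi(t')}\qquad(t,t'\in I).$$

The left side is unchanged when $t$ and $t'$ decrease by the same amount. Hence the continuous function $\log\varphi$ is affine on $I$, and $\pi$ is Softmax.

#### Perturbed maps

Write $\bar F=1-F$, and fix $t_0$ with $0<F(t_0)<1$. Take any $\delta_i>0$ with $0<\bar F(t_0+\delta_i)\to0$, and set $\beta_i=1/\bar F(t_0+\delta_i)$. Along a subsequence, $\beta_i\bar F(t+\delta_i)\to w(t)\in[0,\infty]$ for all $t$. The function $w$ is nonincreasing, and $w(t_0)=1$.

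A high class wins with probability $\mathbb E\,F(\max_{j\le a}\xi_j+\delta)^b$. Let $W_j=w(\xi_j)$ and $G(v)=\Pr(W_1>v)$. Dominated convergence gives

$$L(a,\theta)=1-\mathbb E\,e^{-\theta\min_{j\le a}W_j}=\theta\int_0^\infty e^{-\theta v}G(v)^a\,dv .$$

By (R), the Laplace transform of $G^a$ is rational, with denominator of degree at most $d+1$. By Laplace inversion and right continuity, $G^a$ agrees on $[0,\infty)$ with an exponential polynomial $E_a$. This function solves a constant-coefficient linear differential equation of order at most $d+1$.

We have $E_{d+1}=E_1^{d+1}$ on $\mathbb C$, and $E_1(0)\ge F(t_0)>0$. A nonzero solution of such an equation has no zero of multiplicity $d+1$ or more. So $E_1$ is a zero-free entire function of exponential type. Hadamard's factorization theorem gives $G(v)=\gamma e^{-cv}$, where $0<\gamma\le1$ and $c\ge0$.

Now $L(a,\theta)=\gamma^a\theta/(\theta+ca)$, and (C) forces $\gamma=1$. Also $\Pr(W_1\le1)\ge\bar F(t_0)>0$, so $c>0$. Thus $W_1$ is exponential with rate $c$. Monotonicity of $w$ gives

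$$\Pr(W_1>w(t))\le F(t)\le\Pr(W_1\ge w(t)).$$

Hence $F=e^{-cw}$ with $c=-\log F(t_0)$, whichever subsequence was chosen.

If $F$ reached $1$ at a finite point, $w$ would vanish to the right of $t_0$. This contradicts the continuity of $F=e^{-cw}$. So every sequence $\delta_i\to\infty$ is admissible, and $\bar F(t+\delta)/\bar F(t_0+\delta)\to w(t)$ as $\delta\to\infty$.

Shifting $\delta$ by $h\ge0$ yields $w(t+h)=w(t)\,w(t_0+h)$, where $0<w(t_0+h)\le1$. Taking $h$ large shows that $w(t)$ is finite. So $\log w$ is continuous, with increments independent of $t$, and $w(t)=e^{-(t-t_0)/T}$ for some $T>0$. Thus $F$ is a Gumbel law, and $\pi$ is Softmax. ∎

### A.6 Proof of Theorem 3.6(a)

**1. The tables.** Take $\delta_0=\psi(1/2)<\delta_1<\Lambda$. For a nonempty $A\subseteq[C-1]$, define a table as follows. Classes in $A$ have entry $(0,0)$. Class $C$ has entry $(-\delta_0,-\delta_1)$. All other classes have entry $(-\Lambda,-\Lambda\delta_1/\delta_0)$, and hence probability zero.

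If $|A|\ge2$, both models are uniform on $A$. If $|A|=1$, model $\omega$ gives class $C$ the probability $m_\omega$ that solves $\psi(1-m_\omega)-\psi(m_\omega)=\delta_\omega$. Thus $m_0>m_1>0$.

**2. The worlds.** Put $M=C-2$. Let $\sigma=\sigma^+-\sigma^-$ be an exchangeable signed measure on $\{0,1\}^M$, with total mass zero and $\sigma(0)>0$. Write $\mathbf e$ for the unit mass at $0$, and set

$$\alpha_0=\frac{\sigma(0)m_1}{m_0-m_1},\qquad\alpha_1=\frac{\sigma(0)m_0}{m_0-m_1},\qquad\sigma_0=\sigma^-,\qquad\sigma_1=\sigma^+-\sigma(0)\mathbf e .$$

Then $\alpha_0m_0=\alpha_1m_1$ and $\alpha_1-\alpha_0=\sigma(0)$. Both measures $\alpha_\omega\mathbf e+\sigma_\omega$ have the same total mass $Z=\alpha_0+\|\sigma^-\|_1$.

In world $\omega$, draw $i$ uniformly from $[C-1]$ and draw $z\sim(\alpha_\omega\mathbf e+\sigma_\omega)/Z$. Let $A$ consist of $i$ and those of the other $M$ classes in $[C-1]$ that $z$ marks.

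In both worlds, the label is $C$ with probability $\alpha_\omega m_\omega/Z$, and $A$ is then a uniform singleton. Otherwise the label is uniform on $A$, as is $i$ given $A$. So on this event the label is uniform on $[C-1]$, and the other $M$ membership bits have the measure $(\alpha_\omega(1-m_\omega)\mathbf e+\sigma_\omega)/Z$. These two measures differ by exactly $\sigma/Z$.

By exchangeability, the answers to adaptive new queries have the law of the first $k$ bits. If $\sigma^{(k)}$ is the marginal of $\sigma$ on those bits, the transcripts of $n$ examples satisfy

$$\operatorname{TV}\le n\,\|\sigma^{(k)}\|_1/(2Z).\tag{3}$$

The singleton tables give, for every predictor $h$,

$$\operatorname{err}_0(h)+\operatorname{err}_1(h)\ge(m_0-m_1)^2\,\alpha_0/Z.\tag{4}$$

**3. The signed measure.** Let $d=\min\{k,\lfloor M/(200k)\rfloor\}$. The claim is trivial if $d=0$, so assume $d\ge1$. Put $\rho=d/(12k)$, so that $\rho M\ge16d^2$.

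No polynomial $P$ of degree at most $d$ is within $1/4$ of $(1-\theta)^M$ on $[0,\rho]$. Otherwise Markov's inequality $\|P'\|_\infty\le(2d^2/\rho)\|P\|_\infty$ would give

$$\tfrac12-e^{-2}\le P(0)-P(2/M)\le\frac{5d^2}{\rho M}\le\tfrac5{16},$$

which is false. By Hahn–Banach duality, there is a signed measure $\nu$ on $[0,\rho]$ of norm one that annihilates these polynomials and has $\int(1-\theta)^Md\nu\ge1/4$.

Take $\sigma=\int\operatorname{Ber}(\theta)^{\otimes M}d\nu(\theta)$. It has total mass zero, $\|\sigma\|_1\le1$ and $\sigma(0)\ge1/4$. Expand the probabilities of all $k$-bit strings in powers of $\theta$. The absolute coefficients of $\theta^r$ sum to $\binom kr2^r$, so

$$\|\sigma^{(k)}\|_1\le\sum_{r=d+1}^k\binom kr(2\rho)^r\le\sum_{r=d+1}^k\Big(\frac{ed}{6r}\Big)^r\le2^{-d}.$$

The sum is empty when $d=k$.

**4. Conclusion.** We have $1/4\le Z\le\alpha_0+1/2$ and $\alpha_0\ge m_1/(4(m_0-m_1))$. So (4) is bounded below by a positive constant depending only on $\pi$. Choose $2\varepsilon_0$ smaller than that constant.

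If $200k^2\le M$, then $d=k$ and the right side of (3) is zero, so $N_\pi=\infty$. Otherwise (3) forces $n\ge2^d/6\ge2^{M/(200k)}/12$.

For Sparsemax, take $\delta_1=3/4$. Then $m_0=1/4$, $m_1=1/8$ and $\alpha_0/Z\ge1/3$. The bound in (4) is at least $1/192>2/400$. ∎

### A.7 Proof of Theorem 3.6(b)

We estimate the Brier score $S(y,s)=\|\pi(s)\|_2^2-2\pi_y(s)\in[-1,1]$. Its excess risk is the error of the model.

**1. Reduction to finitely many counts.** Choose $h>0$ with $\Lambda/h$ an integer, and an integer $B\ge2$. Put $t_j=h\lfloor(s_j-s_y)/h\rfloor$. Use one bin for each grid value in $[-\Lambda,\Lambda)$, and an overflow bin for $t_j\ge\Lambda$. There are $L=2\Lambda/h+1$ bins.

If the overflow bin is nonempty, set $\Psi(y,s)=1$. Otherwise form $t'$ from $t$ by deleting the entries below $-\Lambda$ and all but $B$ copies of each value, keeping $y$. Set $\Psi(y,s)=S(y,t')$. Then $\Psi$ depends only on the $L$ bin counts, each capped at $B$.

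To bound the error, let $\tau(s)=\max\{\tau:\sum_j\varphi(s_j-\tau)\ge1\}$. This function is monotone and $1$-Lipschitz in the supremum norm, and $\tau(s)\ge\max_js_j-\Lambda$.

Every deleted entry is at most $\tau(t')+\psi(1/B)$. Indeed, it is either below $-\Lambda\le\tau(t')$, or it has $B$ retained copies, each with probability at most $1/B$. It follows that $\tau(t')\le\tau(t)\le\tau(t')+\psi(1/B)$. Let $\kappa$ be the modulus of continuity of $\varphi$, and pad $\pi(t')$ with zeros. Then

$$\|\pi(s)-\pi(t')\|_\infty\le\kappa(2h)+\kappa(\psi(1/B))+1/B .$$

The Brier score changes by at most four times this quantity. Choose $h$ and $B$, independently of $C$, so that the change is at most $\varepsilon/8$.

If $\pi_y(s)>0$, there is no overflow. Therefore

$$\Psi\ge S-\varepsilon/8\ \text{ always},\qquad\Psi\le S+\varepsilon/8\ \text{ almost surely for the true model}.\tag{5}$$

**2. Estimating one capped count.** Fix $\eta>0$, and let $C\ge2B$ and $1\le r\le C$ with $r$ an integer. For a bin containing $\nu$ classes, put $u=(1-\nu/C)^r$. We claim that there is $K_0=K_0(B,\eta)\ge1$ with the following property. For each $i\le B$, some polynomial in $u$ approximates $\mathbf 1\{\min(\nu,B)=i\}$ within $\eta$ for all $\nu$, with degree at most $K_0\sqrt{C/r}$ and coefficient $\ell_1$-norm at most $e^{K_0\sqrt{C/r}}$.

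Let $q=\lceil C/r\rceil$ and $w_\nu=(1-\nu/C)^{rq}$. Then $w_\nu\ge e^{-4B}$ for $\nu\le B$, and $w_{\nu+1}\le w_\nu/e$. So the indicator equals $f(w_\nu)$ for a piecewise linear $f:[0,1]\to[0,1]$ whose Lipschitz constant depends only on $B$. A Bernstein polynomial of degree $E=E(B,\eta)$ approximates $f$ within $\eta/2$, with coefficient norm at most $3^E$.

For $j\le E$ we have $u^{jq}=\mathbb E\,T_{|X|}(u)$, where $T_i$ is the Chebyshev polynomial and $X$ is a sum of $jq$ independent uniform signs. Discarding the terms with $|X|>D$ costs at most $2e^{-D^2/(2Eq)}$. What remains has degree at most $D$ and coefficient norm at most $3^D$. Taking $D$ to be a large constant times $\sqrt q$ proves the claim.

The power $u^j$ is the probability that $jr$ independent uniform classes all miss the bin. Replace each power in the polynomial by the indicator of that event. The resulting estimator has bias at most $\eta$ and magnitude at most $e^{K_0\sqrt{C/r}}$. It uses at most $K_0\sqrt{Cr}$ draws.

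**3. The learner.** Write $\Psi$ as a sum of $(B+1)^L$ products of count indicators, with coefficients in $[-1,1]$. Estimate the factors using an independent batch of draws for each bin. The total bias is at most $(B+1)^L((1+\eta)^L-1)$. Choose $\eta$ to make this at most $\varepsilon/8$.

Set $r=\lfloor k^2/(K_0^2L^2C)\rfloor$. If $K\sqrt C\le k<C$ with $K$ large, then $1\le r\le C$ and $C\ge2B$. The estimator uses at most $k$ draws and has magnitude $e^{O(C/k)}$. The same draws serve all $J$ models.

By Hoeffding's inequality, $e^{O(C/k)}\log J$ examples put all $J$ empirical means within $\varepsilon/4$ of their expectations, with probability at least $2/3$. By (5), the model with the least empirical mean then has error at most $2(\varepsilon/8+\varepsilon/8+\varepsilon/4)=\varepsilon$. ∎

### A.8 Proof of Corollary 3.7 and the Example in Section 3.3

For cases 1 and 2, pad a $k$-confusable pair as in Appendix A.2. For case 3, use the worlds of Appendix A.6 with $\sigma(z)=2^{-M}(-1)^{|z|}$. Its marginals on at most $M-1=C-3$ bits vanish.

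In each case, the sampled risk of either model is the same number in both worlds. Consistency would make model 0 strictly better in world 0 and strictly worse in world 1, which is impossible. ∎

For the example, $\Omega(p)$ is the least negative entropy of a distribution on the points $(e_i+e_j)/2$, $i\le j$, with mean $p$. It satisfies the conditions of Section 2.1. With $z_j=e^{s_j/2}$, the map is $\pi_y\propto w_y=z_y(z_y+\sum_jz_j)$.

Let $w^0,w^1$ be the weights of the two models, and put $\Delta_{yj}=w^0_yw^1_j-w^1_yw^0_j$. The statistic $\sum_jw^1_j\Delta_{yj}$ is a sum of terms that each involve $x_y$ and at most four other entries. Its mean would therefore be the same in the two worlds of a $4$-confusable pair.

Given the table, its mean under model 1 is zero by antisymmetry. Its mean under model 0 is $\sum_{i<j}\Delta_{ij}^2/\sum_iw^0_i$, which is nonnegative, and positive wherever the models disagree. So no such pair exists. ∎
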